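# Permutation Tests at Unknown Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard theory of studentized permutation tests for equality of two parameters needs an asymptotically linear estimator and a consistent standard error. This paper dispenses with both. The statistic is the share of random half-samples in which one estimate exceeds the other. Suppose the observations are independent and no single one has lasting influence on this share. We prove that the normal quantile of the share is then asymptotically no more dispersed than a standard normal variable, whatever the estimator. If the half-sample difference is also asymptotically median unbiased, the nominal 5% test has asymptotic size at most 5.00002%, and the half-sample percentile interval has asymptotic coverage at least 94.99998%. No rate or limiting distribution has to be known or to exist. A permutation step controls size in finite samples when the populations are equal. Under asymptotic linearity at the two populations and their mixture, the test is asymptotically the $t$-test and the interval is the Wald interval. We verify the conditions for cube-root M-estimators with bounded criteria and continuous symmetric limits, and for monotone regression with bounded outcomes and a locally symmetric shape of unknown order.

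## 1 Introduction

A two-sample permutation test is valid in finite samples under the sharp null, which says that the populations are identical. The hypothesis of interest is usually weaker: the populations share the value of one parameter. Bertanha and Chung (2023, henceforth BC) show that studentization gives asymptotic validity under the weaker hypothesis, even at rates slower than root-$n$. They need a linear expansion of the estimator and a consistent standard error. Many slow estimators have no such expansion. Isotonic regression, maximum score and mode estimators have non-normal limits, and the rate itself may be unknown.

Our starting point is an exception in BC: their test for a density discontinuity needs no studentization. With equal sample sizes and before bias correction, its statistic is a difference of two averages. A permutation lowers it exactly when the observations leaving the first sample have a larger average than those leaving the second. About half of each sample leaves, so the $p$-value counts votes cast by half-samples. For a nonlinear estimator, counting such votes is no longer the same as recomputing the statistic on permuted data. This paper shows that votes studentize themselves for essentially any estimator.

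Let $V$ be the share of half-samples in which a given event occurs, and let $\Phi$ be the standard normal distribution function. Assume that the data are independent and that deleting any one observation barely changes $V$. Our main theorem says that every limit law of $\Phi^{-1}(V)$, apart from the constants $\pm\infty$, is that of a 1-Lipschitz function of a standard normal variable. The variance reaches one only if the event is asymptotically determined by the sign of a linear statistic. The estimators of BC are thus the least favorable case, and their critical values serve for the others.

There are three further contributions. First, if the half-sample difference is also asymptotically median unbiased, normal critical values control size up to an error of $2\times10^{-7}$ at the 5% level. A known bound on the median bias can be used instead. Second, nothing is lost to first order for asymptotically linear estimators. Third, the half-sample percentile interval shrinks at the rate of the estimator and is valid under the same two conditions. The half-sample distribution need not be consistent for the sampling distribution.

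The proof joins two inequalities in which the Gaussian isoperimetric function appears on opposite sides. Given the data, the leave-one-out changes in $V$ are correlations with the coin flips that select the half-sample. This bounds their Euclidean norm from above. Across data sets, an inequality of Bobkov's type says that a statistic with such small changes cannot be widely spread. The two constants match when half of the data are kept.

*Related Literature*

Studentized permutation tests are developed by Janssen (1997), Chung and Romano (2013) and BC. Fogarty (2021) replaces studentization by prepivoting, again for asymptotically linear estimators. Ritzwoller, Romano and Shaikh (2025) survey the area.

The half-sample interval is due to Hartigan (1969), who proved it exact for means and related estimators under symmetric errors. Wu (1990) studies normal approximation of subsample distributions. The new claim here is validity without linearity, normality or symmetric errors.

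The closest general method is the HulC of Kuchibhotla, Balakrishnan and Wasserman (2024), from which we take median unbiasedness as the basic assumption. The HulC needs no influence condition, but for regular estimators it is wider than the Wald interval by a constant factor. Subsampling (Politis and Romano, 1994) needs a limit law and a known or estimated rate. The reshaped bootstrap of Cattaneo, Jansson and Nagasawa (2020) needs an estimate of the local curvature.

Resampling at full scale is known to be inconsistent in many non-normal problems (Sen, Banerjee and Woodroofe, 2010; Fang and Santos, 2019). Austern and Syrgkanis (2020) obtain conservative bootstrap intervals under derivative bounds. Léger and MacGibbon (2006) found by simulation that percentile bootstrap intervals overcover at the cube-root rate. Chakraborty and Ghosal (2021) found the same for credible intervals in monotone regression. For half-samples, Theorem 2.1 gives a general reason for such behavior.

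Our tools come from isoperimetry. Lemma C.1 is a form of the "$2/\pi$ theorem" of Khot, Kindler, Mossel and O'Donnell (2007). Lemma C.2 adapts the induction of Bobkov (1997) to leave-one-out differences on arbitrary product spaces. The Gaussian versions of both inequalities are in Bakry and Ledoux (1996). Soloff, Barber and Willett (2024) use a related leave-one-out identity to prove that bagging is stable.

Section 2 gives the theory, Section 3 the applications and Section 4 the confidence sets. Proofs are in the supplement.

## 2 Theory

The observations $Z_1,\dots,Z_n$ are independent. Observation $i$ has a nonrandom label $W_i\in\{1,2\}$ and distribution $P_{W_i}$, and sample $k$ has $n_k$ members. Let $\delta=\theta(P_1)-\theta(P_2)$. The null hypothesis is $\delta=0$. Distributions and estimators may change with $n$. We write $\bar P_n=(n_1P_1+n_2P_2)/n$, and $N$ denotes a standard normal variable with density $\varphi$.

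A *half-sample* $A\subset\{1,\dots,n\}$ keeps each index with probability $1/2$, independently across indices and of the data. Probability and expectation over $A$ given the data are denoted by $\mathbb P^*$ and $\mathbb E^*$.

**Definition 2.1.** For every set $A$, let $f(A)\in[0,1]$ be a measurable function of $(Z_i)_{i\in A}$. The corresponding *vote* is $V=\mathbb E^*f(A)$. Its *influence* is
$$\iota(V)=\mathbb E\max_i|V-V_{-i}|,\qquad V_{-i}=\mathbb E^*f(A\setminus\{i\}).$$

The definition gives the bound
$$\iota(V)\le\mathbb P\{f(A\setminus\{i\})\ne f(A)\text{ for some }i\}.\tag{2.1}$$

Let $\hat\theta_k(A)$ be any estimator computed from the members of sample $k$ in $A$. Its tuning parameters may depend on $n$ and on the retained data, but not on the discarded data. Put $\Delta(A)=\hat\theta_1(A)-\hat\theta_2(A)$ and
$$V^+(d)=\mathbb P^*\{\Delta(A)>d\},\qquad V^-(d)=\mathbb P^*\{\Delta(A)<d\}.$$

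**Assumption 2.1.** $\iota(V^+(\delta))\to0$ and $\iota(V^-(\delta))\to0$.

**Assumption 2.2.** For some $b\in[0,1/2)$,
$$\limsup\mathbb P\{\Delta(A)>\delta\}\le\tfrac12+b,\qquad\limsup\mathbb P\{\Delta(A)<\delta\}\le\tfrac12+b.$$

Assumption 2.1 plays the role of the Lindeberg condition. By (2.1), it holds if the chance that some single deletion changes the sign of $\Delta(A)-\delta$ tends to zero. Assumption 2.2 with $b=0$ is asymptotic median unbiasedness. It is the counterpart of the negligible bias that BC require.

The test statistic is
$$S_n=\Phi^{-1}\big(\max\{V^+(0),V^-(0)\}\big)\in[-\infty,\infty].$$
Let $S_n^\pi$ be its value when the observations are permuted by $\pi$ and the labels are held fixed. Let $\hat p_n$ be the share of permutations with $S^\pi_n\ge S_n$. For a nominal level $\alpha$ and a constant $c>0$, the test is
$$\phi_n=\mathbb I\{S_n>c\ \text{ and }\ \hat p_n\le\alpha\}.\tag{2.2}$$
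The default is $c=\Phi^{-1}(1-\alpha/2)$. The first property is classical.

**Lemma 2.1.** If $P_1=P_2$, then $\mathbb E\phi_n\le\alpha$ for every $n$ and all estimators.

The main result concerns arbitrary votes.

**Theorem 2.1.** Let $V_n$ be votes based on independent, not necessarily identically distributed, observations, and suppose $\iota(V_n)\to0$.

(a) Every limit in distribution of a subsequence of $V_n$ is the constant $0$, the constant $1$, or $\Phi(g(N))$ for some $g:\mathbb R\to\mathbb R$ with
$$0\le g(y)-g(x)\le y-x\qquad\text{for all }x<y.$$

(b) If $\Phi^{-1}(V_n)\overset d\to\mu+N$ for some $\mu\in\mathbb R$, then there are mean-zero variables $\psi_{n,i}(Z_i)$ with $\sum_{i\in A}\psi_{n,i}(Z_i)\overset d\to N/\sqrt2$ and
$$f(A)-\mathbb I\Big\{\mu+2\sum_{i\in A}\psi_{n,i}(Z_i)>0\Big\}\overset p\to0 .$$

Part (a) controls the spread of $\Phi^{-1}(V_n)$ without any assumption on bias. Assumption 2.2 then controls its location. When $1/2+b<\Phi(c)$, define $\nu>0$ and $\bar\alpha(c,b)$ by
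$$\mathbb E\,\Phi(\min\{N+\nu,c\})=\tfrac12+b,\qquad\bar\alpha(c,b)=\mathbb P\{|N+\nu|>c\}.\tag{2.3}$$

**Theorem 2.2.** Under Assumptions 2.1 and 2.2 with $1/2+b<\Phi(c)$,
$$\limsup_{n\to\infty}\ \mathbb P\big\{\max\{V^+(\delta),V^-(\delta)\}>\Phi(c)\big\}\le\bar\alpha(c,b).$$
For $b=0$ and $c=\Phi^{-1}(0.975)$, we have $\bar\alpha(c,b)<0.0500002$.

Linear estimators attain $0.05$ (Proposition 3.1), so the last bound can be improved by at most $2\times10^{-7}$. Because distributions may vary with $n$, the bound is uniform over any class on which the two assumptions hold uniformly.

**Corollary 2.1.** (a) Under the null and the conditions of Theorem 2.2, $\limsup\mathbb E\phi_n\le\bar\alpha(c,b)$.

(b) Suppose that $\mathbb P\{\Delta(A)>0\}\to1$ or $\mathbb P\{\Delta(A)<0\}\to1$. Then $S_n\overset p\to\infty$. Suppose also that $n_1/n\to\lambda\in(0,1)$, that the total variation distance between $P_1$ and $P_2$ is bounded away from one, and that Assumptions 2.1 and 2.2 hold, with $\delta=0$, when both samples are drawn from $\bar P_n$. Then $\mathbb E\phi_n\to1$.

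Size control uses no condition on the mixture. Under the conditions of (b), the test detects any difference whose sign the half-sample estimator recovers.

**Remark 2.1.** Assumption 2.1 cannot be dropped from Theorem 2.2. Let sample 1 be Bernoulli with mean $2\log2/n_1$. Let $\Delta(A)-\delta$ equal $1$ if no success is retained and $-1$ otherwise. Then $b=0$, but $V^+(\delta)=1$ with probability tending to $1/4$.

**Remark 2.2.** A linear estimator with a bias of $B$ standard errors has $1/2+b=\Phi(|B|/\sqrt2)$. For $B=0.5$ and $c=2.18$, equation (2.3) gives $\nu<0.503$. Solving $\bar\alpha(c,b)=0.05$ for $c$ therefore nearly reproduces the bias-aware critical value of Armstrong and Kolesár (2020).

**Remark 2.3.** In balanced designs the vote is almost a permutation $p$-value by itself. Suppose both samples have the same size and use the same estimator. Pair the observations, and draw half-samples of pairs. Theorems 2.1 and 2.2 apply with pairs as units.

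Among the labelings obtained by swaps within pairs, say that $s$ beats $s'$ if $\Delta(A)>0$ under $s$, where $A$ is the set of pairs on which they differ. Two labelings cannot beat each other, and $V^+(0)$ is the share that the observed labeling beats. If a share $e>0$ of labelings have $V^+(0)\ge1-\gamma$, averaging over them gives $1-\gamma\le1-e+e/2$, so $e\le2\gamma$. This is the tournament argument used by Barber et al. (2021). At the default $c$, the rule $S_n>c$ alone therefore has size at most $2\alpha$ under the sharp null, for every $n$ and every estimator.

## 3 Applications

In this section $P_1$ and $P_2$ do not vary with $n$.

### 3.1 Asymptotically Linear Estimators

Suppose both samples use the same estimator, written $\theta_{m,n}$ when it is applied to $m$ observations.

**Assumption 3.1.** We have $n_1/n\to\lambda\in(0,1)$. There are numbers $r_n>0$ and functions $\psi_n(\cdot,P)$ with the following properties for $P=P_1,P_2,\bar P_n$. Whenever $m/n$ tends to $\lambda/2$ or $(1-\lambda)/2$, an iid sample $X_1,\dots,X_m$ from $P$ satisfies
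$$r_n\{\theta_{m,n}-\theta(P)\}=\frac{\sqrt n}{m}\sum_{i=1}^m\psi_n(X_i,P)+o_p(1).$$
Under $P$, $\psi_n$ has mean zero and $\mathbb E[\psi_n^2\,\mathbb I\{|\psi_n|>\eta\sqrt n\}]\to0$ for all $\eta>0$. Its variance converges to $\xi_1^2$, $\xi_2^2$ and $\bar\xi^2$ respectively, all in $(0,\infty)$.

With $r_n=\sqrt{nh}$ and positive limiting variances, this follows from BC's Assumption 2.1 at the half-sample sizes. They verify that assumption for conditional means, conditional quantiles, regression discontinuities and density discontinuities, given consistent bias estimators. Define
$$a_i=\frac{(-1)^{W_i+1}\sqrt n}{n_{W_i}}\,\psi_n(Z_i,P_{W_i}),\qquad\sigma^2=\frac{\xi_1^2}{\lambda}+\frac{\xi_2^2}{1-\lambda},\qquad t_n(d)=\frac{r_n(\delta-d)+\sum_ia_i}{\sigma}.$$
Thus $t_n(d)$ is the first-order term of the $t$-statistic for the hypothesis $\delta=d$.

**Proposition 3.1.** Under Assumption 3.1, Assumptions 2.1 and 2.2 hold with $b=0$. Moreover,
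$$\sup_d|V^\pm(d)-\Phi(\pm t_n(d))|\overset p\to0,\qquad\hat p_n=2\Phi(-|t_n(0)|)+o_p(1).$$

At the default $c$, the test (2.2) therefore agrees with the test that rejects for $|t_n(0)|>c$, with probability tending to one. This holds under the null and hence under contiguous alternatives. It has the local power of BC's test and uses no standard error.

### 3.2 Cube-Root Estimators

The next lemma reduces both assumptions to ordinary limit theorems. Consider an estimator applied to $m$ iid observations. Let $\theta^{\max}_m$ and $\theta_m^{\min}$ be the largest and smallest among the estimate and its $m$ leave-one-out versions.

**Lemma 3.1.** Suppose that under each $P_k$, for some $\gamma_k>0$, both $m^{\gamma_k}\{\theta_m^{\max}-\theta(P_k)\}$ and $m^{\gamma_k}\{\theta_m^{\min}-\theta(P_k)\}$ converge in distribution to a continuous law $G_k$ that is symmetric about zero. If $\min\{n_1,n_2\}\to\infty$, then Assumptions 2.1 and 2.2 hold with $b=0$.

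The rates and limit laws may differ between the populations, and $n_1/n_2$ is unrestricted.

**Proposition 3.2.** Let the estimator be a coordinate of a maximizer of $Q_m(\beta)=\sum_{i\le m}q(X_i,\beta)$, where $|q|\le1$. Suppose that under each $P_k$ there is a continuous symmetric law $G_k$ with the following property. For every measurable sequence with $Q_m(\hat\beta_m)\ge\sup Q_m-2$, the coordinate of $\hat\beta_m$, centered at $\theta(P_k)$ and multiplied by $m^{1/3}$, converges to $G_k$. If $\min\{n_1,n_2\}\to\infty$, then Assumptions 2.1 and 2.2 hold with $b=0$.

Cube-root limit theorems come in this form. Theorem 1.1 of Kim and Pollard (1990) covers all consistent sequences that maximize $Q_m$ up to $o_p(m^{1/3})$. Under the usual conditions, Chernoff's mode estimator and maximum score with one free coefficient converge to multiples of Chernoff's distribution, which is continuous and symmetric.

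### 3.3 Monotone Controlled Means

As in BC's first application, let $Z=(X,Y)$ and $\theta(P_k)=\rho_k(x)$, where $\rho_k(u)=\mathbb E_{P_k}[Y\mid X=u]$. The estimator is now the isotonic least squares fit at the largest design point not exceeding $x$, or zero if there is none.

**Assumption 3.2.** Under each $P_k$, $|Y|\le1$ and $\rho_k$ is nondecreasing. The variable $X$ has a density. This density and $\mathrm{Var}(Y\mid X=u)$ are continuous and positive at $x$. For some $\kappa_k,\beta_k>0$,
$$\rho_k(x+u)-\rho_k(x)=\kappa_k\,\mathrm{sign}(u)|u|^{\beta_k}(1+o(1))\quad\text{as }u\to0.$$

**Proposition 3.3.** Under Assumption 3.2, if $\min\{n_1,n_2\}\to\infty$, then Assumptions 2.1 and 2.2 hold with $b=0$.

The estimators converge at the rates $n_k^{\beta_k/(2\beta_k+1)}$ (Wright, 1981). The test uses no bandwidth and no estimate of $\beta_k$, $\kappa_k$, the densities or the variances.

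## 4 Confidence Sets

Inverting the vote gives
$$C_n=\{d:V^+(d)\le\Phi(c),\ V^-(d)\le\Phi(c)\}.$$
At the default $c$, this is the interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of the half-sample differences.

For a finite-sample guarantee, suppose as in BC that a known transformation of the first sample is attached to each value $d$, such as subtracting $d$ from the outcomes. Let $\hat p_n(d)$ be the permutation $p$-value of the transformed data, and put $C_n'=C_n\cup\{d:\hat p_n(d)>\alpha\}$.

**Corollary 4.1.** (a) Under the conditions of Theorem 2.2, both $C_n$ and $C_n'$ have asymptotic coverage at least $1-\bar\alpha(c,b)$.

(b) For every $n$, every estimator and every $t>0$,
$$\mathbb P\{C_n\not\subset[\delta-t,\delta+t]\}\le\mathbb P\{|\Delta(A)-\delta|>t\}/\Phi(-c).$$

(c) Under Assumption 3.1, the endpoints of $C_n$ are $\delta+(\sum_ia_i\pm c\sigma)/r_n+o_p(1/r_n)$.

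(d) If the transformation attached to $\delta$ maps $P_1$ to $P_2$, then $\mathbb P\{\delta\in C_n'\}\ge1-\alpha$ for every $n$.

By (b), $C_n$ shrinks at whatever rate the half-sample estimator attains. By (c), it is asymptotically the Wald interval in the linear case. Taking $\hat\theta_2$ and $\theta(P_2)$ to be zero turns (a) and (b) into results for a single sample.

## 5 Conclusion

A vote among half-samples needs no studentization. When no observation is influential, linear estimators give the vote its largest possible spread. If the estimated difference is also median unbiased, normal critical values remain valid up to a negligible error, at any rate of convergence.

There are limitations. The test can be conservative for nonlinear estimators. Under the sharp null its size is at most $\alpha$ and need not equal $\alpha$. Smoothing bias must still be removed or bounded. We report no simulations, and the speed of convergence in Theorem 2.2 remains to be studied.

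---

# Supplement

Let $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. This function is continuous, concave and less than one on $[0,1]$, and $I''=-1/I$ on $(0,1)$. Put $\varepsilon_i=1$ if $i\in A$ and $\varepsilon_i=-1$ otherwise. The norm $\|\cdot\|$ is Euclidean, and $K$ denotes constants that do not depend on $n$.

## A Proofs of Theorems and Corollaries

### A.1 Proof of Lemma 2.1

For any data, at most a share $\alpha$ of the permuted data sets have $\hat p_n\le\alpha$. When $P_1=P_2$, all permuted data sets have the same distribution. ∎

### A.2 Proof of Theorem 2.1(a)

*Step 1: an inequality for each $n$.* Write $V=V_n$, $D_i=V-V_{-i}$ and $M=\max_i|D_i|\le1$. The set $A\setminus\{i\}$ is distributed as $A$ given $\varepsilon_i=-1$. Hence
$$D_i=\tfrac12\mathbb E^*[f\mid\varepsilon_i=1]-\tfrac12\mathbb E^*[f\mid\varepsilon_i=-1]=\mathbb E^*[f\varepsilon_i].\tag{A.1}$$
Lemma C.1, applied given the data, yields $\|D\|\le1$ and $\|D\|\le I(V)+\sqrt M$.

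Fix $\chi\in C^2[0,1]$ and let $G_i=\chi(V)-\chi(V_{-i})$. Since $|G_i-\chi'(V)D_i|\le KD_i^2$,
$$\|G\|\le|\chi'(V)|\,I(V)+K\sqrt M,\qquad\sum_i|G_i|^3\le KM,\tag{A.2}$$
where $K$ depends only on $\chi$. Suppose $\chi$ takes values in $(0,1)$. The variable $V_{-i}$ does not depend on $Z_i$, so Lemma C.2 applies with $H=\chi(V)$ and $H_i=\chi(V_{-i})$. Together with $\sqrt{x^2+y^2}\le|x|+|y|$, it gives
$$I(\mathbb E\chi(V))\le\mathbb E\,I(\chi(V))+\mathbb E\big[|\chi'(V)|I(V)\big]+K\sqrt{\iota(V)}.$$

*Step 2: the limit.* Let $V_n\overset d\to U$ along a subsequence. All the functions involved are continuous on $[0,1]$, so
$$I(\mathbb E\chi(U))\le\mathbb E\,I(\chi(U))+\mathbb E\big[|\chi'(U)|I(U)\big].\tag{A.3}$$
Replacing $\chi$ by $\eta+(1-2\eta)\chi$ and letting $\eta\downarrow0$ extends (A.3) to $\chi$ with values in $[0,1]$.

*Step 3: a differential inequality.* Let $S=\Phi^{-1}(U)\in[-\infty,\infty]$ and $F(s)=\mathbb P\{S\le s\}$ for real $s$. Let $k$ be a smooth distribution function with $k(-1)=0$ and $k(1)=1$. For $s\in\mathbb R$ and $\eta>0$, take
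$$\chi(v)=k\Big(\frac{s-\Phi^{-1}(v)}{\eta}\Big).$$
This function is constant near $0$ and near $1$, so it is smooth on $[0,1]$. Put $F_\eta(s)=\mathbb E\chi(U)$. Because $(\Phi^{-1})'=1/I$, the last term of (A.3) equals $F_\eta'(s)$. Also $I(\chi(U))=0$ unless $|S-s|\le\eta$. Therefore
$$I(F_\eta(s))\le\mathbb P\{|S-s|\le\eta\}+F_\eta'(s).$$
Integrate between two continuity points $s_1<s_2$ of $F$. The first term on the right contributes at most $2\eta$. As $\eta\downarrow0$, $F_\eta\to F$ at every continuity point, and so
$$\int_{s_1}^{s_2}I(F(s))\,ds\le F(s_2)-F(s_1).$$
Hence $F'\ge I(F)$ almost everywhere.

*Step 4: the Lipschitz map.* On the interval where $0<F<1$, the function $\Phi^{-1}\circ F$ is nondecreasing with derivative at least one almost everywhere. The increment of a nondecreasing function is at least the integral of its derivative. It follows that
$$F(s+t)\ge\Phi\big(\Phi^{-1}(F(s))+t\big)\qquad(s\in\mathbb R,\ t>0),\tag{A.4}$$
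the cases $F(s)=0$ and $F(s+t)=1$ being trivial.

If $F\equiv0$ or $F\equiv1$, then $U=1$ or $U=0$ almost surely. Otherwise (A.4) forces $F(s)\to1$ as $s\to\infty$ and $F(s)\to0$ as $s\to-\infty$, so $S$ is finite. Let $g(x)=\inf\{s:F(s)\ge\Phi(x)\}$. Then $g$ is nondecreasing and $g(N)$ is distributed as $S$. Since $F(g(x))\ge\Phi(x)$, (A.4) gives $F(g(x)+t)\ge\Phi(x+t)$. Hence $g(x+t)\le g(x)+t$. ∎

### A.3 Proof of Theorem 2.1(b)

Let $T_J$ be smooth, equal to the identity on $[-J,J]$ and constant near $\pm\infty$, with $0\le T'_J\le1$. Apply (A.2) to $\chi=T_J\circ\Phi^{-1}$, for which $|\chi'|I\le1$. If $J=J_n\to\infty$ slowly enough, then $H=\chi(V_n)$ satisfies $H=\Phi^{-1}(V_n)+o_p(1)$ and
$$\mathbb EH\to\mu,\qquad\mathrm{Var}\,H\to1,\qquad\mathbb E\|G\|^2\le1+o(1),\qquad\sum_i\mathbb E|G_i|^3\to0.$$
Let $v_j$ be the variance of the order-$j$ part of the Hoeffding decomposition of $H$. The Efron–Stein identity gives
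$$\sum_jjv_j=\sum_i\mathbb E\,\mathrm{Var}(H\mid Z_l,\ l\ne i)\le\mathbb E\|G\|^2.$$
Since $\sum_jv_j\to1$, we get $\sum_{j\ge2}v_j\to0$. Thus $H=\mu+\sum_i\psi_i+o_{L^2}(1)$, where
$$\psi_i=\mathbb E[H\mid Z_i]-\mathbb EH=\mathbb E[G_i\mid Z_i]-\mathbb EG_i.$$
Moreover $\sum_i\mathbb E|\psi_i|^3\le8\sum_i\mathbb E|G_i|^3\to0$. By Lyapunov's theorem, $R=\sum_{i\in A}\psi_i\overset d\to N/\sqrt2$.

Given $A$, the variable $f(A)$ is independent of $\psi_i$ for $i\notin A$. Bounded second moments then give
$$\mathbb E[fR]=\mathbb E\Big[V_n\sum_i\psi_i\Big]\to\mathbb E[\Phi(\mu+N)N]=\frac{\varphi(\mu/\sqrt2)}{\sqrt2},\qquad\mathbb Ef\to\Phi(\mu/\sqrt2).$$
The indicator $f_0=\mathbb I\{\mu+2R>0\}$ has the same two limits. Therefore
$$\mathbb E\big[|f_0-f|\,|\mu+2R|\big]=\mathbb E[(f_0-f)(\mu+2R)]\to0.$$
Since $\mu+2R$ has a continuous limit law, $f-f_0\overset p\to0$. ∎

### A.4 Proof of Theorem 2.2

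The function $\Psi(u)=\mathbb E\Phi(\min\{N+u,c\})$ increases continuously and strictly from $0$ to $\Phi(c)$, and $\Psi(0)<1/2$. So (2.3) has a unique solution $\nu>0$.

Write $V^\pm=V^\pm(\delta)$, and note that $V^+\le1-V^-$. Pass to a subsequence along which the probability in the theorem tends to its upper limit and $(V^+,V^-)\overset d\to(U^+,U^-)$. By Assumption 2.2, the interval $[\mathbb EU^+,1-\mathbb EU^-]$ meets $[1/2-b,1/2+b]$. Choose $t\in[0,1]$ such that $U=(1-t)U^++t(1-U^-)$ has $|\mathbb EU-1/2|\le b$.

Now $V=(1-t)V^++t(1-V^-)$ is a vote with vanishing influence. It converges in distribution to $U$ and satisfies $V^+\le V\le1-V^-$. By Theorem 2.1(a), $U$ is distributed as $\Phi(g(N))$. By the portmanteau theorem, the upper limit is at most $\mathbb P\{|g(N)|\ge c\}$.

Write
$$\{g\ge c\}=[c-u_+,\infty),\qquad\{g\le-c\}=(-\infty,u_--c],$$
with $u_\pm=-\infty$ if the set is empty. Neither set is the whole line, because $\Phi(-c)<\mathbb EU<\Phi(c)$.

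The Lipschitz property puts the two sets at distance at least $2c$, so $u_++u_-\le0$. It also gives $g(x)\ge\min\{x+u_+,c\}$. Hence $\Psi(u_+)\le\mathbb EU\le1/2+b$, that is, $u_+\le\nu$. The same argument for $-g(-x)$ gives $u_-\le\nu$. With $u=\max\{u_+,u_-,0\}\in[0,\nu]$,
$$\mathbb P\{|g(N)|\ge c\}=\Phi(u_+-c)+\Phi(u_--c)\le\Phi(u-c)+\Phi(-u-c)\le\bar\alpha(c,b).$$

For the numerical bound, use
$$\Psi(u)=\Phi(u/\sqrt2)-\int_c^\infty\Phi(u-s)\varphi(s)\,ds.$$
Let $c=\Phi^{-1}(0.975)$. The integral equals $0.025^2/2$ at $u=0$ and is below $0.000315$ at $u=0.0012$, where the first term exceeds $0.500338$. So $\nu<0.0012$. Taylor's theorem gives $\bar\alpha(c,0)\le0.05+0.115\,\nu^2<0.0500002$. ∎

### A.5 Proof of Corollary 2.1

Part (a) is immediate from Theorem 2.2. In part (b), one of $V^\pm(0)$ has mean tending to one, so $S_n\overset p\to\infty$. Choose $s_n\to\infty$ with $\mathbb P\{S_n\ge s_n\}\to1$.

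Under iid sampling from $\bar P_n$, Assumption 2.2 rules out the constant limit $1$ for $V^\pm(0)$. By Theorem 2.1(a), no limit law has mass at $1$. Hence $\mathbb P\{S_n\ge s_n\}\to0$ under that sampling. Lemma C.3(b) then gives $\mathbb P\{S_n^\pi\ge s_n\}\to0$ for the actual data and a uniformly random $\pi$. On the event $S_n\ge s_n$, we have $\hat p_n\le\mathbb P\{S^\pi_n\ge s_n\mid\text{data}\}$. Thus $\hat p_n\overset p\to0$. ∎

### A.6 Proof of Corollary 4.1

Parts (a), (c) and (d) follow from Theorem 2.2, Proposition 3.1 and the argument in Section A.1, respectively.

For (b), suppose $d\in C_n$ and $d>\delta+t$. Then $\mathbb P^*\{\Delta(A)\ge d\}\ge\Phi(-c)$, so $\mathbb P^*\{|\Delta(A)-\delta|>t\}\ge\Phi(-c)$. The same conclusion holds if $d<\delta-t$. Markov's inequality completes the proof. ∎

## B Proofs of Applications

### B.1 Proof of Proposition 3.1

*The votes.* The two half-sample sizes are independent of the data and equal $n_k(1/2+o_p(1))$. Conditioning on them, Assumption 3.1 gives
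$$r_n\{\Delta(A)-\delta\}=\sum_ia_i+\sum_ia_i\varepsilon_i+o_p(1).\tag{B.1}$$
The Lindeberg condition implies $\max_i|a_i|\overset p\to0$, $\sum_ia_i^2\overset p\to\sigma^2$ and $\sum_ia_i\overset d\to\sigma N$. Given the data, the law of $\sum_ia_i\varepsilon_i$ therefore converges in probability to that of $\sigma N$. Pólya's theorem gives the uniform approximation of $V^\pm(d)$.

The sum $L=\sum_ia_i(1+\varepsilon_i)$ converges in distribution to $\sqrt2\sigma N$, which gives Assumption 2.2 with $b=0$. Let $f=\mathbb I\{\Delta(A)>\delta\}$ and $f_0=\mathbb I\{L>0\}$. By (A.1), and by (2.1) applied to $f_0$,
$$\iota(V^+(\delta))\le\mathbb E|f-f_0|+\mathbb P\{|L|\le2\max_i|a_i|\}\to0.$$
The argument for $V^-(\delta)$ is the same.

*The permutation distribution.* Let $\pi$ be uniformly random. Put $\psi_i=\psi_n(Z_i,\bar P_n)$ and $a_i^\pi=(-1)^{W_i+1}\sqrt n\,\psi_{\pi(i)}/n_{W_i}$. Lemma C.3(a) transfers $o_p(1)$ and $O_p(1)$ statements from iid samples from $\bar P_n$ to each permuted half-sample. Hence (B.1) holds for the permuted data, with $0$ in place of $\delta$ and $a_i^\pi$ in place of $a_i$.

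The average distribution of the pooled observations is $\bar P_n$. The Lindeberg condition under $\bar P_n$ thus gives, in probability,
$$n^{-1}\sum_i\psi_i\to0,\qquad n^{-1}\sum_i\psi_i^2\to\bar\xi^2,\qquad n^{-1}\max_i\psi_i^2\to0.$$
Let $\tau^2=\bar\xi^2/\{\lambda(1-\lambda)\}$. Given the data, $\sum_i(a^\pi_i)^2$ has mean $\tau^2+o_p(1)$ and variance at most $Kn^{-2}\sum_i\psi_i^4=o_p(1)$. As before, the permuted votes equal $\Phi(\pm\sum_ia_i^\pi/\tau)+o_p(1)$.

By the central limit theorem for sampling without replacement, the conditional law of $\sum_ia_i^\pi/\tau$ converges in probability to that of $N$. So the permutation distribution of $2\Phi(-S_n^\pi)$ converges in probability to the uniform law. Hence
$$\hat p_n=2\Phi(-S_n)+o_p(1)=2\Phi(-|t_n(0)|)+o_p(1).\qquad∎$$

### B.2 Proof of Lemma 3.1 and Proposition 3.2

The two normalized extremes are ordered and have the same limit law. The difference of their arctangents is nonnegative and has mean tending to zero. With tightness, this gives $\theta_m^{\max}-\theta_m^{\min}=o_p(m^{-\gamma_k})$, and the estimator itself has limit law $G_k$.

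Let $r_k=(n_k/2)^{\gamma_k}$ and $r=\min\{r_1,r_2\}$. Every subsequence has a further subsequence along which $r/r_k\to s_k$ for $k=1,2$, with $\max\{s_1,s_2\}=1$. Along it,
$$r\{\Delta(A)-\delta\}\overset d\to s_1X_1-s_2X_2,$$
where $X_k\sim G_k$ are independent. This law is continuous and symmetric, so $b=0$. Deleting any one observation changes $r\Delta(A)$ by $o_p(1)$, uniformly over the observation. Assumption 2.1 follows from (2.1).

For Proposition 3.2, deleting one observation changes $Q_m$ by at most one at every $\beta$. Each leave-one-out maximizer therefore maximizes $Q_m$ up to $2$. So the hypothesis applies to the maximizers that attain $\theta^{\max}_m$ and $\theta_m^{\min}$, and Lemma 3.1 applies with $\gamma_k=1/3$. ∎

### B.3 Proof of Proposition 3.3

We verify the condition of Lemma 3.1 by the usual argument for isotonic estimators. Fix a population and drop the subscript $k$. For $m$ observations and $t\in\mathbb R$, define
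$$L(t)=\sup_{u\le x}\sum_{u\le X_i\le x}(Y_i-t),\qquad R(t)=\sup_{u\ge x}\sum_{x<X_i\le u}(t-Y_i),$$
where empty sums are zero. With probability tending to one, at least two design points lie to the left of $x$. On that event, the max–min formula for isotonic regression says that the estimate exceeds $t$ if and only if $L(t)>R(t)$. The same holds after any one deletion. For $|t|\le2$, a deletion changes $L(t)-R(t)$ by at most $3$. Therefore
$$L(t)-R(t)>3\ \Rightarrow\ \theta_m^{\min}>t\ \Rightarrow\ \theta_m^{\max}>t\ \Rightarrow\ L(t)-R(t)>-3.\tag{B.2}$$

Let $h=m^{-1/(2\beta+1)}$ and $t=\theta(P)+sh^\beta$ for fixed $s$. Let $p$ and $v$ be the density and the conditional variance at $x$. Consider
$$\Lambda(u)=(mh)^{-1/2}\sum_i(Y_i-t)\,\mathbb I\{x-uh\le X_i\le x\},\qquad u\ge0.$$
Its mean tends to $-p\{\kappa u^{\beta+1}/(\beta+1)+su\}$ and its covariance tends to $pv\min\{u,u'\}$. The summands are bounded and indexed by intervals, and $mh\to\infty$. The functional central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.11.22) thus gives convergence on compact sets to
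$$\Lambda_s(u)=\sqrt{pv}\,B(u)-p\{\kappa u^{\beta+1}/(\beta+1)+su\},$$
where $B$ is a Brownian motion. The corresponding process on the right of $x$ converges jointly to an independent copy of $\Lambda_{-s}$.

Large $u$ does not matter. There are constants $u_0,u_1,\kappa'>0$ such that $\mathbb E\Lambda(u)\le-\kappa'u^{\beta+1}$ for $u_0\le u\le u_1/h$. The maximal inequality for VC classes (ibid., Theorem 2.14.1) bounds $\mathbb E\sup_{u\le2^j}|\Lambda(u)-\mathbb E\Lambda(u)|$ by $K2^{j/2}$. For $2^J\ge u_0$, the probability that $\Lambda$ is positive somewhere on $[2^J,u_1/h]$ is then at most $K\sum_{j\ge J}2^{-j(\beta+1/2)}$. For $u>u_1/h$, the mean of each summand is below a negative constant when $m$ is large. By the uniform law of large numbers, $\Lambda$ is negative on that whole range with probability tending to one. The right side is treated in the same way. Consequently,
$$(mh)^{-1/2}\big(L(t),R(t)\big)\overset d\to\big(M(s),M'(-s)\big),$$
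where $M(s)=\sup_{u\ge0}\Lambda_s(u)$ and $M'$ is an independent copy of $M$.

Almost surely $M(s)>0$, so $M(s)=\sup_{u\ge1/j}\Lambda_s(u)$ for some integer $j$. Each of these suprema is a normal variable plus an independent term. Hence $M(s)$ has no atoms. By (B.2), both $\mathbb P\{\theta_m^{\max}>t\}$ and $\mathbb P\{\theta_m^{\min}>t\}$ tend to
$$\Gamma(s)=\mathbb P\{M(s)>M'(-s)\}.$$
The function $M$ is finite and convex, hence continuous, and ties have probability zero. So $\Gamma$ is continuous and $\Gamma(s)+\Gamma(-s)=1$. As $s\to\infty$, we have $M(s)\le M(0)$ and $M'(-s)\to\infty$, so $\Gamma(s)\to0$. Thus $1-\Gamma$ is a continuous symmetric distribution function, and Lemma 3.1 applies with $\gamma=\beta/(2\beta+1)$. ∎

## C Auxiliary Lemmas

**Lemma C.1.** Let $f\in[0,1]$ be a function of independent uniform signs $\varepsilon_i$. Put $V=\mathbb Ef$, $D_i=\mathbb E[f\varepsilon_i]$ and $M=\max_i|D_i|$. Then $\|D\|\le1$ and $\|D\|\le I(V)+\sqrt M$.

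*Proof.* The first claim is Bessel's inequality. For the second, we may assume $\|D\|>\sqrt M$, which implies $0<V<1$. Let $R=\sum_iD_i\varepsilon_i/\|D\|$, so that $\mathbb E[fR]=\|D\|$.

Consider a sum of independent centered variables with total variance one. Its Wasserstein-1 distance from $N$ is at most the sum of the third absolute moments (Goldstein, 2010). On an extended probability space, we can therefore find $N$ with
$$\mathbb E|R-N|\le M/\|D\|\le\sqrt M.$$
Let $z=\Phi^{-1}(1-V)$. The product $(f-\mathbb I\{N>z\})(N-z)$ is never positive, and its first factor has mean zero. Hence $\mathbb E[fN]\le\varphi(z)=I(V)$, and $\|D\|=\mathbb E[fR]\le I(V)+\sqrt M$. ∎

**Lemma C.2.** Let $0<\eta<1/2$. Let $H,H_1,\dots,H_n$ be functions of independent variables $Z_1,\dots,Z_n$ with values in $[\eta,1-\eta]$, where $H_i$ does not depend on $Z_i$. Put $G_i=H-H_i$. For a constant $K$ depending only on $\eta$,
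$$I(\mathbb EH)\le\mathbb E\sqrt{I(H)^2+\|G\|^2}+K\sum_i\mathbb E|G_i|^3.$$

*Proof.* For $y$ and $y+x$ in $[\eta,1-\eta]$, let $\omega(x)=\sqrt{I(y+x)^2+x^2}$. Then
$$\omega(0)=I(y),\qquad\omega'(0)=I'(y),\qquad\omega''(0)=I''(y)+1/I(y)=0.$$
The third derivative is bounded in terms of $\eta$, so $\omega(x)\ge I(y)+I'(y)x-K|x|^3$. By concavity of $I$, any random variable $X$ with $y+X\in[\eta,1-\eta]$ satisfies
$$I(y+\mathbb EX)\le I(y)+I'(y)\mathbb EX\le\mathbb E\sqrt{I(y+X)^2+X^2}+K\,\mathbb E|X|^3.\tag{C.1}$$

Write $\mathbb E_j$ for expectation given $Z_1,\dots,Z_j$, and let
$$B_j=\Big\{I(\mathbb E_jH)^2+\sum_{i\le j}(\mathbb E_jG_i)^2\Big\}^{1/2},\qquad\Omega_j=\big\{I(\mathbb E_jH)^2+(\mathbb E_jG_j)^2\big\}^{1/2}.$$
By independence, $y=\mathbb E_jH_j$ is a function of $Z_1,\dots,Z_{j-1}$. Apply (C.1) given these variables, with $X=\mathbb E_jG_j$. With Jensen's inequality, this gives
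$$I(\mathbb E_{j-1}H)\le\mathbb E_{j-1}\Omega_j+K\,\mathbb E_{j-1}|G_j|^3.$$
By the triangle inequality and the convexity of the norm,
$$B_{j-1}\le\big\|\mathbb E_{j-1}(\Omega_j,\mathbb E_jG_1,\dots,\mathbb E_jG_{j-1})\big\|+K\,\mathbb E_{j-1}|G_j|^3\le\mathbb E_{j-1}B_j+K\,\mathbb E_{j-1}|G_j|^3.$$
Take expectations and sum over $j$. Since $B_0=I(\mathbb EH)$ and $B_n=\sqrt{I(H)^2+\|G\|^2}$, the claim follows. ∎

Part (a) of the last lemma is a version of Lemma 5.3 of Chung and Romano (2013).

**Lemma C.3.** Suppose $\lambda_n=n_1/n\to\lambda\in(0,1)$. Let $\mathbb Q$ be the law of the uniformly permuted data, and let $\bar{\mathbb P}$ be the law of $n$ iid draws from $\bar P_n$.

(a) If an event $E$ depends on at most $3n/4$ coordinates, then $\mathbb Q(E)\le K\bar{\mathbb P}(E)$.

(b) If the total variation distance between $P_1$ and $P_2$ is bounded away from one, then $\mathbb Q(E)\le K\bar{\mathbb P}(E)+o(1)$ uniformly over all events $E$.

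*Proof.* Generate each draw from $\bar P_n$ by first choosing its population. Let $J$ count the draws from population 1. Then $\mathbb Q(E)=\bar{\mathbb P}(E\mid J=n_1)$, and Stirling's formula gives $\bar{\mathbb P}(J=n_1)\ge1/(K\sqrt n)$.

A sum of independent Bernoulli variables with total variance $w$ has a characteristic function bounded in modulus by $\exp(-2ws^2/\pi^2)$ for $|s|\le\pi$. By Fourier inversion, its atoms are at most $K/\sqrt w$. In (a), apply this to the draws on which $E$ does not depend. It gives $\bar{\mathbb P}(E,\,J=n_1)\le K\bar{\mathbb P}(E)/\sqrt n$, as required.

For (b), let $q=\lambda_n\,dP_1/d\bar P_n$. Given all the observations, $J$ is a sum of independent Bernoulli variables with total variance $w=\sum_iq(Z_i)\{1-q(Z_i)\}$. The value of $w$ does not depend on the order of the data. Under $\mathbb Q$, it is therefore distributed as a sum of $n$ bounded independent terms, with mean
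$$n\int q(1-q)\,d\bar P_n\ge n\lambda_n(1-\lambda_n)\int\min\{dP_1,dP_2\}.$$
So $\mathbb Q(w<\kappa n)\to0$ for some $\kappa>0$. On the event $w\ge\kappa n$, the conditional probability of $J=n_1$ is at most $K/\sqrt n$. Hence $\mathbb Q(E,\ w\ge\kappa n)\le K\bar{\mathbb P}(E)$. ∎
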